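# Sharp Guarantees for Constrained Concept Refinement without Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models explain their predictions through concept embeddings, and errors in these embeddings harm both prediction and explanation. Constrained Concept Refinement (CCR), due to Liang, Michielssen and Fattahi (2025), corrects the embeddings by projected gradient descent. In a generative model with $n$ concepts, $k$ of them active per input, they prove recovery from order $n^6/k^5$ samples when the initial error is $O(1/\sqrt k)$. For the same algorithm and model, we show that $O(n^2/k+n^2\log n/k^2)$ samples suffice, and that the CCR objective needs this many. For $3\le k\le n/2$, we prove linear convergence from every initial error below $1$, and the constant $1$ is sharp. In this range, CCR also converges from almost every initialization, however distant. The iteration count drops from order $(n/k)^2$ to order $n/k$, up to logarithms, and the nonzero coefficients need no lower bound. The proofs allow the algorithm to select wrong concepts, and they measure its progress through a stability inequality for phase retrieval with sparse measurement vectors.

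## 1. Introduction

An explanation in terms of concepts is only as reliable as the vectors that represent them. Concept bottleneck models (Koh et al., 2020) and query-based predictors such as IP-OMP (Chattopadhyay et al., 2023) both depend on such representations. These often come from a pretrained encoder and may be far from accurate.

Liang, Michielssen and Fattahi (2025), henceforth LMF, proposed to train the embeddings inside a ball around their initial values. Their main theorem shows that this procedure, CCR, recovers the true embeddings in a sparse generative model. To our knowledge, it is the strongest guarantee available for the problem.

That theorem has two restrictions. Its sample size is of order $n^6$ for explanations of bounded length. It also requires an initialization so accurate that the model already selects the correct concepts on every input. It therefore does not say whether refinement can repair a model that selects the wrong ones.

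We address both restrictions without changing the algorithm. Our contributions are as follows.

- **Limits of refinement.** We give lower bounds on the sample size and iteration count, and an obstruction at initial error $1$ (Theorem 2.3).
- **Accuracy and interpretability guarantees.** We prove upper bounds that meet these limits (Theorem 3.2).
- **Global convergence.** For $3\le k\le n/2$, the initializations from which CCR fails form a null set (Theorem 3.3).

The table compares the results for $3\le k\le n/2$, a fixed coefficient distribution, and initial error bounded away from $1$ in the last row.

| | LMF | This paper | Limit |
|---|---|---|---|
| Order of the sample size | $n^6/k^5$ | $n^2/k+n^2\log n/k^2$ | same order |
| Initial error for a linear rate | $O(1/\sqrt k)$ | any value below $1$ | fails at $1$ |
| Larger initial error | no guarantee | converges almost everywhere | exceptions exist |
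| Iterations to reach error $\epsilon$ | $(n/k)^2\log(1/\epsilon)$ | $(n/k)\log(n/\epsilon)$ | $(n/k)\log(1/\epsilon)$ for $k\le n/12$ |

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1,2}$ for the largest Euclidean norm of a column. We set $[n]=\{1,\dots,n\}$ and $y_\pm=\max(\pm y,0)$. Unless stated otherwise, $c,C,c_0,C_0,\dots$ are positive constants that depend only on the ratio $K$ defined below. Unnumbered constants may change between lines.

## 2. Revisiting CCR

We use the model of LMF, which builds on that of Chattopadhyay et al. (2023).

**Assumption 2.1 (Generative model).** Let $2\le k\le n$, and let $D^*=[d_1^*\cdots d_n^*]\in\mathbb R^{n\times n}$ be orthogonal. An input is $x=D^*\beta$, where the support $S^*$ of $\beta$ is a uniform $k$-subset of $[n]$. The nonzero entries are i.i.d. and independent of $S^*$, with mean $0$, variance $\sigma^2$, and absolute value in $(0,\Gamma]$. For an independent $z\sim\mathcal N(0,I)$, the target is $y=\langle x,z\rangle$ and query $i$ returns $\langle d_i^*,z\rangle$. We put $K=\Gamma/\sigma$.

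Given embeddings $D=[d_1\cdots d_n]$, the predictor selects a set $S$ of $k$ indices with the largest values of $|\langle d_i,x\rangle|$. Ties may be broken arbitrarily. It outputs $\sum_{i\in S}\langle d_i,x\rangle\langle d_i^*,z\rangle$. On i.i.d. inputs $x^1,\dots,x^m$, its squared error averaged over $z$ is

$$
\mathcal L_m(D)=\frac1m\sum_{h=1}^m\Big[\sum_{i\in S^h}\big(\langle d_i,x^h\rangle-\beta_i^h\big)^2+\sum_{i\notin S^h}(\beta_i^h)^2\Big].\tag{1}
$$

**Definition 2.2 (CCR).** Given $D^{(0)}$, a step size $\eta$, and a correction radius $\rho$, CCR iterates

$$
d_i^{(t+1)}=\Pi_i\Big(d_i^{(t)}-\eta\,\nabla_{d_i}\mathcal L_m(D^{(t)})\Big),\qquad i\in[n].
$$

Here $\Pi_i$ is the Euclidean projection onto the ball of radius $\rho$ around $d_i^{(0)}$. The derivative holds the sets $S^h$ fixed, so it is the usual gradient when there are no ties.

We write $E=D-D^*$, with columns $e_i$, and $\rho_0=\|E^{(0)}\|_{1,2}$. We always assume $\rho_0\le\rho\le\infty$, so that $D^*$ is feasible. Following LMF, the size of $E$ measures interpretability and $\mathcal L_m$ measures accuracy.

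Theorem 3.4 of LMF assumes in addition that all nonzero coefficients have magnitude at least $\gamma$. It requires $m=\Omega(n^6/(\sigma^2k^5))$, $\rho=\rho_0\le\gamma/(8\sqrt k\,\Gamma)$, and $\eta=O(\sigma^{-2})$. With probability $1-n^{-\omega(1)}$, it gives

$$
\|E^{(t+1)}\|_{1,2}\le\sqrt{1-\frac{k(k-1)\sigma^2\eta}{2n^2}}\;\|E^{(t)}\|_{1,2},\qquad
\mathcal L_m(D^{(t)})\le\frac km\sum_h\|x^h\|^2\,\|E^{(t)}\|_{1,2}^2.\tag{2}
$$

Our conditions, for a failure probability $\delta\in(0,1/2]$ and a sufficiently large $C_0$, are

$$
m\ge C_0\Big(\frac{n^2}{k}+\frac{n^2}{k^2}\log\frac n\delta\Big),\tag{3}
$$

$$
0<\eta\le\frac{n}{4k\sigma^2}.\tag{4}
$$

### 2.1 Three Hurdles: Missing Data, Dead Concepts, and Conditioning

We first identify what no analysis of CCR can improve.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds.*

*(a) **(Sample size)** Let $m<\max\{n^2/k,\ n^2\log n/(4k^2)\}$. With probability at least $1-3/\sqrt n$, every neighborhood of $D^*$ contains a matrix $D\ne D^*$ with $\mathcal L_m(D)=0$. CCR started there never moves.*

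*If instead (3) holds, then the following are true with probability at least $1-\delta$.*

*(b) **(Initial error)** Let $k<n$ and $\rho\ge1$, and let $\eta$ satisfy (4). There is an initialization with $\rho_0=1$ such that $d_1^{(t)}=0$ for all $t$, however ties are broken.*

*(c) **(Speed)** Let $k\le n/6$. For every $\eta>0$, there are initializations with arbitrarily small $\rho_0>0$ such that CCR with $\rho=2\rho_0$ satisfies $\|E^{(t)}\|_{1,2}\ge(1-6k/n)^t\rho_0$ for all $t$.*

The proof is in Appendix C.1. Part (a) finds a concept whose inputs do not span $\mathbb R^n$. Part (b) arranges that a zero embedding is never selected. Part (c) uses the condition number of the loss near $D^*$.

## 3. Our Analysis

Theorem 2.3 leaves a wide gap above the guarantee (2), which raises the following question.

*Does CCR make progress while it selects the wrong concepts, and can it do so with the smallest possible sample?*

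The selected sets depend discontinuously on all the embeddings, which in turn depend on the whole sample. We avoid tracking these sets. Define $Q_i=\{h:\beta_i^h\neq0\}$ and

$$
H_i(D)=\frac1m\sum_{h:\,i\in S^h}x^hx^{h\top},\qquad
F_i(w)=\frac1m\sum_{h\in Q_i}\min\big\{\langle w,x^h\rangle^2,\ \langle w-d_i^*,x^h\rangle^2\big\}.
$$

**Lemma 3.1.** *For every $D$ and every way of breaking ties,*

$$
\nabla_{d_i}\mathcal L_m(D)=2H_i(D)e_i,\qquad \sum_ie_i^\top H_i(D)e_i\ \ge\ \sum_iF_i(d_i).
$$

*Moreover, the loss on any input $x$ is at most $3\|E^\top x\|^2$.*

The proof is in Appendix C.4.1. The idea is that a true concept is missed only when a false one scores at least as high. The score of the false concept is pure error, which the gradient step reduces.

**From selection to phase retrieval.** The functions $F_i$ involve no selected sets, and each depends on one column. Since $\min\{|y|,|y-b|\}=\big||y-b/2|-|b/2|\big|$, we have

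$$
F_i(w)=\frac1m\sum_{h\in Q_i}\Big(|\langle w-\tfrac12d_i^*,x^h\rangle|-|\langle\tfrac12d_i^*,x^h\rangle|\Big)^2.
$$

This is the amplitude loss of real phase retrieval. The sign ambiguity gives two zeros: the true embedding $d_i^*$ and the dead embedding $0$. Our main technical step shows that, under (3), $F_i$ grows quadratically away from this pair.

### 3.1 Accuracy and Interpretability at the Optimal Sample Size

Let $\hat\gamma>0$ be the smallest nonzero $|\beta_i^h|$ in the sample. For a sufficiently small $c_0$, set

$$
\rho_{\rm loc}=\frac{\hat\gamma}{2\sqrt k\,\Gamma},\qquad
R=\begin{cases}\infty,&3\le k\le n/2,\\ c_0\sqrt{n/k},&\text{otherwise.}\end{cases}
$$

**Theorem 3.2.** *Suppose that Assumption 2.1 and (3) hold. With probability at least $1-\delta$, the following hold simultaneously for all initializations, all $\rho\ge\rho_0$, all $\eta$ satisfying (4), and all $t$.*

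*(a) **(Interpretability)** No column error $\|e_i^{(t)}\|$ ever increases. If $\rho_0<1$ and $\rho_0\le R$, then*

$$
\|E^{(t+1)}\|_F^2\le\Big(1-c\,\eta\sigma^2\,\frac kn\,\min\Big\{\frac kn,\,(1-\rho_0)^2\Big\}\Big)\|E^{(t)}\|_F^2.
$$

*(b) **(Columnwise rate)** Whenever $\|E^{(t)}\|_{1,2}<\rho_{\rm loc}$,*

$$
\|E^{(t+1)}\|_{1,2}\le\Big(1-\frac{k(k-1)\sigma^2\eta}{n(n-1)}\Big)\|E^{(t)}\|_{1,2}.
$$

*(c) **(Accuracy)** Both $\mathcal L_m(D^{(t)})$ and the expected loss on a fresh input are at most*

$$
\frac{5k\sigma^2}{n}\|E^{(t)}\|_F^2\le5k\sigma^2\|E^{(t)}\|_{1,2}^2.
$$

Under the initialization of LMF, part (b) applies from $t=0$ for every $2\le k\le n$. It implies the contraction in (2), with the smaller sample size (3) and steps larger by a factor of order $n/k$. Even for $\delta=e^{-n}$, condition (3) asks for only $O(n^3/k^2)$ samples. Part (c) lowers the coefficient in the accuracy bound from order $k^2\sigma^2$ to order $k\sigma^2$.

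By Theorem 2.3(b), part (a) cannot extend to every initialization with $\rho_0\ge1$. The exceptions are nevertheless rare.

**Theorem 3.3.** *On the event of Theorem 3.2, fix $\eta$ satisfying (4) and $\Lambda\in[1,\infty]$, and run CCR with $\rho=\Lambda\rho_0$. On every ray starting at $D^*$, all but countably many initializations with $\rho_0\le R$ satisfy $D^{(t)}\to D^*$. The exceptional initializations lie in a Lebesgue null set that does not depend on how ties are broken. Every run that converges to $D^*$ eventually has the rate in Theorem 3.2(b).*

The choice $\Lambda=1$ is that of LMF, and $\Lambda=\infty$ is unconstrained gradient descent. The theorems are proved in Appendices C.2 and C.3, and Appendix B discusses their scope.

## 4. Application: Weakly Aligned Embeddings

Pretrained embeddings are usually normalized and compared by cosine similarity. The radius in (2) requires similarity $1-O(1/k)$ with the truth. After a rescaling, any positive similarity gives an explicit convergence time.

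**Corollary 4.1.** *Let $3\le k\le n/2$, and work on the event of Theorem 3.2. Suppose that unit vectors $u_i$ satisfy $\langle u_i,d_i^*\rangle\ge\chi>0$. Run CCR with $d_i^{(0)}=\chi u_i$, $\rho=\sqrt{1-\chi^2}$, and $\eta=n/(4k\sigma^2)$. For $\epsilon\in(0,1)$, we have $\|E^{(t)}\|_F\le\epsilon$ as soon as*

$$
t\ge C\max\{n/k,\ \chi^{-4}\}\log(n/\epsilon).
$$

*Proof.* We have $\|\chi u_i-d_i^*\|^2\le1-\chi^2$. Hence $\rho_0\le\rho$, $1-\rho_0\ge\chi^2/2$, and $\|E^{(0)}\|_F^2\le n$. Apply Theorem 3.2(a). ∎

The corollary needs no incoherence among the $u_i$.

## Impact Statement

This work is theoretical. It shows that, in a standard test model, refinement can correct embeddings that initially select the wrong concepts. As in LMF, the concepts are orthogonal, the inputs are noiseless, and the loss is averaged over $z$. The results do not certify the explanations of a deployed system.

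## A. Related Literature

**Explainable AI.** The model, loss, and algorithm are those of LMF. We also reuse three parts of their analysis: support recovery near $D^*$, the gradient formula on the correct support, and the fact that projection cannot increase the error. Kolek et al. (2023) learn query dictionaries for information pursuit with a different objective.

**Sparse coding and dictionary learning.** Arora et al. (2015) and Liang et al. (2022) prove local convergence through support recovery. Ruetz and Schnass (2023) allow an inverse-logarithmic distance, or larger distances under a diagonal dominance condition. Spielman et al. (2012) and Sun et al. (2017) recover complete dictionaries without a warm start, up to signs and permutations. These works concern unsupervised algorithms and do not cover the CCR iteration. Comparing missed indices with falsely selected ones, as in Lemma 3.1, is a familiar device for hard thresholding (Foucart, 2011).

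**Phase retrieval.** Eldar and Mendelson (2014) and Krahmer and Liu (2018) prove stability for sub-Gaussian measurements. Abdalla et al. (2026) characterize stability for spans of independent variables. The constants in these results depend on sub-Gaussian norms or on $L^1/L^2$ ratios, which degenerate for our inputs as $k/n\to0$. We need stability at one signal only, uniformly in the sparsity. Our study of cuts of the sample is related to the use of Cheeger constants by Grohs and Rathmair (2019).

**Proof techniques.** Lemma C.2 uses the moment comparison of Bandeira and van Handel (2016), developed for Gram matrices by Cai et al. (2022). We claim no novelty for it. The first step of Lemma C.5 is in the spirit of Friedgut et al. (2002) and uses Heine's classical identity for the mean square of a Vandermonde determinant. Theorem 3.3 resembles saddle avoidance (Lee et al., 2016). Our update map is discontinuous, so we use homogeneity in place of a stable manifold theorem.

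## B. Further Discussion

**Sample size.** The term $n^2/k$ ensures that each concept appears in at least $n$ inputs. The term $n^2\log n/k^2$ ensures that every pair of concepts appears together. For $\delta=n^{-O(1)}$, condition (3) matches Theorem 2.3(a) up to a constant for every $2\le k\le n$.

The lower bound concerns the objective (1) and is not information-theoretic. In related very sparse models, other algorithms identify a dictionary from $O(n\log n)$ inputs (Adamczak, 2016).

**Sparsity level.** For $k=2$ and $n\ge C$, we have $R\ge1$, so the sharp threshold $1$ still holds. For $k>n/2$, we prove a constant radius but do not determine its best value.

Some restriction is necessary for quadratic growth of $F_i$. With $\pm1$ coefficients, $F_i$ vanishes at $\frac12\sum_jd_j^*$ when $k=2$, and at $\frac12(d_i^*+d_j^*)$ when $k=n$.

**Convergence speed.** For $k\le n/12$, Theorem 2.3(c) shows that the factor $n/k$ is optimal among constant step sizes. When $\rho_0\ge1$, Theorem 3.3 does not bound the time before the linear rate begins.

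## C. Proof of Theorems

Dividing the inputs by $\sigma$ and multiplying $\eta$ by $\sigma^2$ leaves the iterates unchanged. After also rotating, we may assume that $\sigma=1$, $\Gamma=K$, and $D^*=I$. Set

$$
\theta=\frac kn,\qquad p=\frac{k-1}{n-1}\in[\theta/2,\theta],\qquad
\|w\|_{(i)}^2=w_i^2+p\sum_{j\ne i}w_j^2,\qquad
H_i^*=\frac1m\sum_{h\in Q_i}x^hx^{h\top}.
$$

The following lemma defines the event used in Theorems 2.3(b,c), 3.2 and 3.3. It is proved in Appendix C.4.2.

**Lemma C.1.** *Under (3), with probability at least $1-\delta$, the following hold for all $i\in[n]$ and $w\in\mathbb R^n$:*

$$
\frac1m\sum_hx^hx^{h\top}\preceq\tfrac32\theta I,\tag{5}
$$

$$
\tfrac12\theta\|w\|_{(i)}^2\le w^\top H_i^*w\le\tfrac32\theta\|w\|_{(i)}^2,\tag{6}
$$

$$
F_i(w)\ge c\,\theta\min\big\{\|w\|_{(i)}^2,\ \|w-d_i^*\|_{(i)}^2\big\}\quad\text{if }\|w-d_i^*\|\le R.\tag{7}
$$

We record two simple facts. By (4) and (5), every $D$ satisfies

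$$
0\preceq2\eta H_i(D)\preceq\tfrac34I.\tag{8}
$$

Also, $\|E\|_{1,2}<\rho_{\rm loc}$ gives $|\langle e_i,x^h\rangle|<\hat\gamma/2$ for all $i,h$. Hence

$$
\|E\|_{1,2}<\rho_{\rm loc}\ \Longrightarrow\ S^h=S^{h*}\text{ for all }h,\ \text{ and }\ H_i(D)=H_i^*\text{ for all }i.\tag{9}
$$

### C.1 Proof of Theorem 2.3

**• Step 1: Sample size.** It suffices to find an index $i$ and a unit vector $v$ orthogonal to all $x^h$ with $h\in Q_i$. Indeed, replace $d_i^*$ by $d_i^*+sv$, where $0<s<\rho_{\rm loc}$. By (9), the loss and its gradient are zero.

If $m<n^2/k$, then $\sum_i|Q_i|=mk<n^2$. Some $|Q_i|$ is less than $n$, so $v$ exists.

Otherwise, $n^2/k\le m<n^2\log n/(4k^2)$. In particular, $k<\frac14\log n\le n/2$. Fix $\lfloor n/2\rfloor$ disjoint pairs of indices, and let $X$ count those contained in no support.

One support contains a given pair with probability $\pi=\theta p\le\theta^2\le1/4$. It contains two given disjoint pairs with probability at most $\pi^2$. The indicators defining $X$ therefore have nonpositive covariances, so $\operatorname{Var}X\le\mathbb EX$. Moreover,

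$$
\mathbb EX=\lfloor n/2\rfloor(1-\pi)^m\ge\lfloor n/2\rfloor e^{-2\pi m}\ge\sqrt n/3.
$$

Chebyshev's inequality gives $\mathbb P(X=0)\le3/\sqrt n$. If no support contains $\{i,j\}$, take $v=d_j^*$.

**• Step 2: Initial error.** Set $d_1^{(0)}=0$. Let $\mathcal P$ be the set of all finite products of the finitely many possible matrices $I-2\eta H_j(D)$, including the empty product. This set is countable, and its elements are invertible by (8).

For each $j\ne1$, choose $\|e_j^{(0)}\|\le1/2$ such that

$$
\beta_j^h+\langle Pe_j^{(0)},x^h\rangle\ne0\qquad\text{for all }h\text{ and all }P\in\mathcal P.
$$

This excludes only countably many hyperplanes, since $x^h\neq0$.

By (8), gradient steps keep these columns within $1/2$ of $d_j^*$, and hence within $1\le\rho$ of $d_j^{(0)}$. Their projections are inactive, so $e_j^{(t)}=Pe_j^{(0)}$ for some $P\in\mathcal P$. On every input and at every time, these $n-1\ge k$ columns have nonzero scores. Column $1$ is therefore never selected and stays at zero.

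**• Step 3: Speed.** Perturb only column $1$, by $\rho_0v$, where $3\rho_0<\rho_{\rm loc}$ and $v$ is a unit eigenvector of $H_1^*$ with eigenvalue $\lambda$. The entire feasible set satisfies the hypothesis of (9). Thus $e_1^{(t)}=y_tv$, where $y_{t+1}$ is the projection of $(1-2\eta\lambda)y_t$ onto $[-\rho_0,3\rho_0]$.

If $\eta\le2/\theta$, use the smallest eigenvalue. By (6), $2\eta\lambda\le6p\le6\theta\le1$, so $y_t\ge(1-6\theta)^t\rho_0$.

If $\eta>2/\theta$, use the largest eigenvalue. By (6), $2\eta\lambda>2$, so induction gives $|y_t|\ge\rho_0$ for all $t$. ∎

### C.2 Proof of Theorem 3.2

**• Step 1: Descent with arbitrary selections.** Write $H_i^{(t)}=H_i(D^{(t)})$. The projection $\Pi_i$ is nonexpansive and fixes $d_i^*$. Lemma 3.1 and (8) give

$$
\|e_i^{(t+1)}\|^2\le\|(I-2\eta H_i^{(t)})e_i^{(t)}\|^2\le\|e_i^{(t)}\|^2-2\eta\,e_i^{(t)\top}H_i^{(t)}e_i^{(t)}.\tag{10}
$$

Thus no column error increases. Summing over $i$ and using Lemma 3.1 again,

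$$
\|E^{(t+1)}\|_F^2\le\|E^{(t)}\|_F^2-2\eta\sum_iF_i(d_i^{(t)}).\tag{11}
$$

**• Step 2: Linear convergence.** Let $w=d_i^{(t)}$, so that $\|w-d_i^*\|\le\rho_0<1$. Then $w_i\ge1-\rho_0$ and $|w_i-1|\le1$, whence $w_i^2\ge(1-\rho_0)^2(w_i-1)^2$. It follows that

$$
\min\big\{\|w\|_{(i)}^2,\|w-d_i^*\|_{(i)}^2\big\}\ge\min\{p,(1-\rho_0)^2\}\,\|w-d_i^*\|^2.
$$

Together with (7), (11), and $p\ge\theta/2$, this proves (a).

Under the hypothesis of (b), relations (6), (8), and (9) give $0\preceq I-2\eta H_i^{(t)}\preceq(1-\eta\theta p)I$. The first inequality in (10) then proves (b).

**• Step 3: Accuracy.** By Lemma 3.1 and (5),

$$
\mathcal L_m(D)\le\frac3m\sum_h\|E^\top x^h\|^2\le\tfrac92\theta\|E\|_F^2.
$$

For a fresh input, use $\mathbb E\,xx^\top=\theta I$ in place of (5). This proves (c). ∎

### C.3 Proof of Theorem 3.3

We show that failure forces an exact equality at a finite time. We then count the initializations that permit such an equality.

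**• Step 1: Each column converges to $d_i^*$ or to $0$.** By (11), $F_i(d_i^{(t)})\to0$. The errors remain at most $R$, so (7) gives $\min\{\|d_i^{(t)}\|,\|e_i^{(t)}\|\}\to0$. Since $\|e_i^{(t)}\|$ is monotone, either $d_i^{(t)}\to d_i^*$ or $d_i^{(t)}\to0$.

**• Step 2: Convergence to $0$ forces an equality.** Suppose that $d_i^{(t)}\to0$. By (10), $e_i^{(t)\top}H_i^{(t)}e_i^{(t)}\to0$. For $h\in Q_i$, however, $\langle e_i^{(t)},x^h\rangle\to-\beta_i^h\ne0$. Hence, for all large $t$, concept $i$ is selected on no input in $Q_i$. At those times,

$$
\langle d_i^*,H_i^{(t)}e_i^{(t)}\rangle=\frac1m\sum_{h:\,i\in S^h}\beta_i^h\langle x^h,e_i^{(t)}\rangle=0.
$$

The limit $0$ is feasible, so $\|d_i^{(0)}\|\le\rho$. If this inequality is strict, the iterates eventually lie in the interior of their ball, and the projection is inactive. Then $\langle d_i^*,e_i^{(t)}\rangle$ is eventually constant and must equal its limit $-1$. We conclude that

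$$
\|d_i^*+e_i^{(0)}\|=\rho\qquad\text{or}\qquad\langle d_i^*,e_i^{(t)}\rangle=-1\text{ for some finite }t.\tag{12}
$$

**• Step 3: Counting exceptions.** Prescribe the selected sets for finitely many iterations. There are countably many such prescriptions. With one of them fixed, the final error of column $i$ is a function $\Psi(E^{(0)})$. It is obtained by alternating fixed linear maps with projection onto the ball of center $e_i^{(0)}$ and radius $\Lambda\|E^{(0)}\|_{1,2}$. Hence $\Psi$ is continuous, and $\Psi(sE)=s\Psi(E)$ for $s>0$.

On the ray $E^{(0)}=sE$, the second equality in (12) reads $s\langle d_i^*,\Psi(E)\rangle=-1$. It has at most one solution for each prescription. The first equality is impossible if $\Lambda=\infty$. Otherwise it reads

$$
\|d_i^*+se_i\|^2-s^2\Lambda^2\|E\|_{1,2}^2=0.
$$

This polynomial has constant term $1$, so it has at most two roots.

All exceptions therefore lie in a countable union of closed sets, each meeting every ray in at most two points. Integration in polar coordinates shows that the union is null. Finally, every run converging to $D^*$ eventually satisfies the hypothesis of Theorem 3.2(b). ∎

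### C.4 Proof of Lemmas

#### C.4.1 Proof of Lemma 3.1

The identity $\langle d_i,x\rangle-\beta_i=\langle e_i,x\rangle$ holds for every $i$, whether or not $i\in S^*$. Differentiating (1) gives the gradient formula.

Fix an input, and choose a bijection $i\mapsto j(i)$ from $S^*\setminus S$ to $S\setminus S^*$. The selection rule and $\beta_{j(i)}=0$ give

$$
|\langle d_i,x\rangle|\le|\langle d_{j(i)},x\rangle|=|\langle e_{j(i)},x\rangle|.
$$

Consequently,

$$
\sum_{i\in S}\langle e_i,x\rangle^2\ge\sum_{i\in S\cap S^*}\langle e_i,x\rangle^2+\sum_{i\in S^*\setminus S}\langle d_i,x\rangle^2\ge\sum_{i\in S^*}\min\{\langle e_i,x\rangle^2,\langle d_i,x\rangle^2\}.
$$

Averaging over the sample proves the second claim.

For $i\in S^*\setminus S$, we also have $\beta_i^2\le2\langle e_i,x\rangle^2+2\langle e_{j(i)},x\rangle^2$. The second sum in (1) is thus at most $2\|E^\top x\|^2$, and the first is at most $\|E^\top x\|^2$. ∎

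#### C.4.2 Proof of Lemma C.1

The remaining lemmas share the following setting. Let $\zeta$ have the law of a nonzero coefficient, so that $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$, and $|\zeta|\le K$.

Let $A\in\mathbb R^{N\times\nu}$ have independent rows $A_h$. Each row has a uniform support $T_h$ of size $\kappa\ge1$, filled with independent copies of $\zeta$. Within this setting, write

$$
p=\kappa/\nu,\qquad\Delta=Np,
$$

and fix $L\ge\max\{1,\log\nu\}$. We assume that

$$
\Delta\ge C(\kappa+L),\qquad\text{and hence}\qquad N\ge C(\nu+L).\tag{13}
$$

Here $C$ is sufficiently large in terms of $K$ and of any parameter $\epsilon$ in the lemma. The vector $b\in[-K,K]^N$ is deterministic.

**Lemma C.2.** *Let $\epsilon\in(0,1)$ and $\|b\|^2\ge N/4$. With probability at least $1-3e^{-L}$, all $a\in\mathbb R$ and $v\in\mathbb R^\nu$ satisfy*

$$
(1-\epsilon)M^2\le\|ab+Av\|^2\le(1+\epsilon)M^2,\qquad\text{where }M^2=a^2\|b\|^2+\Delta\|v\|^2.
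$$

**Lemma C.3.** *Let $|b_h|\ge1/2$ for all $h$. With probability at least $1-13e^{-L}$,*

$$
\sum_h\operatorname{dist}\big(ab_h+(Av)_h,\{0,b_h\}\big)^2\ge cN\big(\min\{a^2,(a-1)^2\}+p\|v\|^2\big)\tag{14}
$$

*for all $a$ and all $v$ with $p\|v\|^2\le c_0^2$. If $2\le\kappa\le\nu/2$, the restriction on $v$ can be dropped.*

These are proved in Appendices C.4.3 and C.4.4. To deduce Lemma C.1, take $L=\log(20n/\delta)\le4\log(n/\delta)$. Apply Lemma C.2 to the matrix of all coefficient vectors, with $b$ the all-ones vector and $a=0$. This gives (5).

Now fix $i$, and let $Q_i'=\{h:|\beta_i^h|\ge1/2\}$. Since $1\le\frac14+K^2\,\mathbb P(|\zeta|\ge\frac12)$, we have $\mathbb E|Q_i'|\ge3\theta m/(4K^2)$. By Bernstein's inequality and (3), with probability at least $1-e^{-L}$,

$$
|Q_i|,\ \sum_h(\beta_i^h)^2\in[0.9\,\theta m,\ 1.1\,\theta m],\qquad|Q_i'|\ge\frac{\theta m}{2K^2}.
$$

Condition on values $b_h=\beta_i^h$ with these properties. For $h\in Q_i$, the remaining coordinates of $\beta^h$ form independent rows as above, with $\nu=n-1$ and $\kappa=k-1$. The two definitions of $p$ then agree. For either row set $Q_i$ or $Q_i'$, we have $\Delta\ge\theta^2m/(4K^2)$, so (3) implies (13).

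Write $w=(a,v)$, with $a=w_i$. Lemma C.2 on $Q_i$, with $\epsilon=1/4$, gives (6). The left side of (14), summed over $Q_i'$, is at most $mF_i(w)$. Moreover, $\|w-d_i^*\|\le c_0/\sqrt\theta$ implies $p\|v\|^2\le c_0^2$. Lemma C.3 therefore gives (7).

The total failure probability is at most $(3+17n)e^{-L}\le\delta$. ∎

#### C.4.3 Proof of Lemma C.2

Since $\sqrt N\le2\|b\|$, expanding the square shows that it suffices to prove

$$
\|A^\top A-\Delta I\|\le\epsilon\Delta/3,\qquad\|A^\top b\|\le\epsilon\sqrt{N\Delta}/3.
$$

**• Step 1: Diagonal and cross terms.** The support size and squared norm of each column are sums of independent variables in $[0,K^2]$, with mean $\Delta$. By Bernstein's inequality, all are within $\epsilon\Delta/6$ of $\Delta$, except with probability $e^{-L}$. For the remaining estimates, condition only on the supports, and assume that each column has at most $2\Delta$ nonzero entries.

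The coordinates of $A^\top b$ are then independent and sub-Gaussian with variance proxy $2K^4\Delta$. Thus $\mathbb E\exp\big(\|A^\top b\|^2/(8K^4\Delta)\big)\le2^{\nu/2}$. Except with probability $e^{-L}$,

$$
\|A^\top b\|^2\le8K^4\Delta(\nu+L)\le\epsilon^2N\Delta/9.
$$

**• Step 2: Off-diagonal terms.** Let $W$ be $A^\top A/K^2$ with its diagonal removed, and take an even integer $q\in[2L,4L]$. Expand $\mathbb E\operatorname{tr}W^q$ over closed walks $j_1,h_1,\dots,j_q,h_q,j_1$ in the bipartite support graph, with consecutive column indices distinct. A walk contributes zero if it uses some edge exactly once, and at most $1$ otherwise.

The shape of a walk is obtained by relabeling its rows and columns in order of first appearance. A shape with $r$ rows and $s$ columns has at most $\nu(2\Delta)^r\kappa^{s-1}$ realizations, and $r,s\le q$.

Let $G$ have $N'=\lceil2\Delta\rceil+q$ rows and $\nu'=\kappa+q$ columns. Its entries are i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least $1$. Let $W_0$ be $G^\top G$ with its diagonal removed. The same shape has at least $\nu'(2\Delta)^r\kappa^{s-1}$ realizations for $G$. Hence

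$$
\mathbb E\|W\|^q\le\mathbb E\operatorname{tr}W^q\le\frac\nu{\nu'}\,\mathbb E\operatorname{tr}W_0^q\le\nu\,\mathbb E\|W_0\|^q.
$$

For this matrix, Theorem 4.6.1 of Vershynin (2018) gives, for all $u\ge0$,

$$
\mathbb P\Big(\|G^\top G-2N'I\|>C\big(\sqrt{N'(\nu'+u)}+\nu'+u\big)\Big)\le2e^{-u}.
$$

Since $\|W_0\|\le2\|G^\top G-2N'I\|$, integration yields

$$
(\mathbb E\|W_0\|^q)^{1/q}\le C\big(\sqrt{(\Delta+q)(\kappa+q)}+\kappa+q\big).
$$

By Markov's inequality, $\|W\|$ exceeds $e$ times this bound with probability at most $\nu e^{-q}\le e^{-L}$. Otherwise, (13) gives $K^2\|W\|\le\epsilon\Delta/6$. ∎

#### C.4.4 Proof of Lemma C.3

For $B\subseteq[N]$, let $b_B$ agree with $b$ on $B$ and vanish elsewhere. The left side of (14) equals $\min_B\|ab+Av-b_B\|^2$. We use one lemma for small sets $B$ and another for large sets. Put $\omega=1/(8K^2)$.

**Lemma C.4.** *Let $|b_h|\ge1/2$ for all $h$. There is $\alpha\in(0,\omega/(16K^2)]$, depending only on $K$, such that with probability at least $1-6e^{-L}$,*

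$$
\|A^\top b_B\|^2\le(1-\omega/2)\,\Delta\|b_B\|^2\qquad\text{for all }B\text{ with }|B|\le\alpha N.
$$

**Lemma C.5.** *There is $c_1\in(0,1]$, depending only on $K$, with the following property. Let $2\le\kappa\le\nu/2$ and $\epsilon\in(0,1)$. With probability at least $1-4e^{-L}$,*

$$
\sum_h\operatorname{dist}\big(ab_h+(Av)_h,\{0,b_h\}\big)\ge c_1\|Av\|_1-\epsilon N
$$

*whenever $|a|\le3$ and $p\|v\|^2\le9K^2$.*

Their proofs are in Appendices C.4.5 and C.4.6. Work on the events of Lemma C.2 with $\epsilon=\omega/8$, of Lemma C.4, and, if $2\le\kappa\le\nu/2$, of Lemma C.5 with $\epsilon=c_1\alpha/8$. Set $c_0=\alpha/6$.

Let $u=ab+Av$, and let $B$ minimize $\|u-b_B\|$. Replacing $(a,v,B)$ by $(1-a,-v,B^c)$ preserves both sides of (14). We may therefore assume that $|B|\le N/2$.

**• Step 1: Small sets.** Suppose that $|B|\le\alpha N$. Then $\|b_B\|^2/\|b\|^2\le4K^2\alpha\le\omega/4$. Lemma C.4 and the Cauchy–Schwarz inequality give

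$$
\begin{aligned}
\langle u,b_B\rangle&=a\|b_B\|^2+\langle v,A^\top b_B\rangle\\
&\le M\|b_B\|\sqrt{\frac{\|b_B\|^2}{\|b\|^2}+1-\frac\omega2}
\ \le\ \sqrt{\frac{1-\omega/4}{1-\omega/8}}\;\|u\|\,\|b_B\|.
\end{aligned}
$$

The last square root is a constant below $1$. Hence $\|u-b_B\|^2\ge c\|u\|^2\ge cM^2/2$, which implies (14).

**• Step 2: Large sets.** Suppose that $\alpha N<|B|\le N/2$. If $\|u\|\ge2\|b\|$, then $\|u-b_B\|\ge\|u\|/2$, and (14) follows in the same way.

Otherwise $M^2\le8\|b\|^2$, so $|a|\le3$ and $p\|v\|^2\le9K^2$. It now suffices to prove $\|u-b_B\|_1\ge cN$, since this gives $\|u-b_B\|^2\ge c^2N$. Observe that

$$
\|ab-b_B\|_1\ge\tfrac12\big(|a-1|\,|B|+|a|\,|B^c|\big)\ge\alpha N/2.
$$

If $\|Av\|_1\le\alpha N/4$, then $\|u-b_B\|_1\ge\alpha N/4$. This covers every $v$ with $p\|v\|^2\le c_0^2$, because $\|Av\|_1\le N\sqrt{2p}\,\|v\|$.

In the remaining case, $\|Av\|_1>\alpha N/4$ and $2\le\kappa\le\nu/2$. Lemma C.5 gives $\|u-b_B\|_1\ge c_1\alpha N/8$. ∎

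#### C.4.5 Proof of Lemma C.4

We split the coordinates of $Y=A^\top b_B$ at a threshold $U$. An exponential moment bound shows that the small coordinates contribute little. The large coordinates belong to columns with nearly disjoint supports, and each can benefit from entries of only one sign.

Set

$$
\epsilon_1=\frac\omega{64},\qquad\epsilon_2=\frac{\epsilon_1}{12K^2},\qquad U=\epsilon_2\Delta,\qquad C_2=\frac{2K^2}{\epsilon_2^2}.
$$

Choose $\alpha>0$ so small that

$$
12K^2C_2^2\alpha\le\frac\omega4,\qquad\frac{12K^2}{\epsilon_1}\sqrt{ex}\,\log\frac ex\le1\quad\text{for all }0<x\le\alpha.\tag{15}
$$

In particular, $\alpha\le\omega/(16K^2)$ and $\epsilon_3:=C_2\alpha\le1$. The constant in (13) is chosen after all of these.

**• Step 1: Small coordinates.** Define the Huber function by $f(y)=y^2/2$ for $|y|\le U$ and $f(y)=U|y|-U^2/2$ otherwise. Let $\Phi(Y)=\sum_jf(Y_j)$. Then $\nabla\Phi$ is $1$-Lipschitz, and $\|\nabla\Phi\|^2\le2\Phi$.

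For $g\in\mathbb R^\nu$, Taylor's theorem gives $\mathbb Ee^{g_j\zeta}\le1+\frac12g_j^2e^{K|g_j|}$. Maclaurin's inequality for symmetric means then gives

$$
\mathbb Ee^{\langle g,A_h\rangle}\le\Big(\frac1\nu\sum_j\mathbb Ee^{g_j\zeta}\Big)^\kappa\le\exp\Big(\frac p2\,e^{K\|g\|_\infty}\|g\|^2\Big).\tag{16}
$$

Fix $B$ with $1\le r=|B|\le\alpha N$, and put

$$
\ell=3\max\Big\{r\log\frac{eN}r,\ L\Big\},\qquad\lambda=\frac{\ell}{\epsilon_1r\Delta},\qquad U_r=\min\{U,K^2r\},\qquad\tau=pK^2e^{2\lambda K^2U_r}.
$$

We claim that

$$
4r\lambda\tau=\frac{4K^2\ell}{\epsilon_1N}\,e^{2\lambda K^2U_r}\le1.\tag{17}
$$

If $\ell=3r\log(eN/r)$, then $U_r\le U$ bounds the exponential by $\sqrt{eN/r}$. The claim follows from (15) with $x=r/N$. If $\ell=3L$, then $U_r\le K^2r$ bounds the exponent by $6K^4L/(\epsilon_1\Delta)\le1$. The claim follows from (13).

Reveal the terms of $Y=\sum_{h\in B}b_hA_h$ one at a time. Every partial sum $Y'$ satisfies $\|\nabla\Phi(Y')\|_\infty\le U_r$. If row $h$ is revealed next, then

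$$
\Phi(Y'+b_hA_h)\le\Phi(Y')+b_h\langle\nabla\Phi(Y'),A_h\rangle+K^4\kappa/2.
$$

For $0\le\mu\le2\lambda$, inequality (16) yields

$$
\mathbb E\big[e^{\mu\Phi(Y'+b_hA_h)}\mid Y'\big]\le e^{\lambda K^4\kappa}\,e^{(\mu+\tau\mu^2)\Phi(Y')}.
$$

Apply this backwards $r$ times, starting from $\mu=\lambda$. By (17), each application increases $\mu$ by at most $4\tau\lambda^2\le\lambda/r$, so $\mu$ stays at most $2\lambda$. We obtain $\mathbb Ee^{\lambda\Phi(Y)}\le e^{\lambda K^4r\kappa}$. Hence, except with probability $e^{-\ell}$,

$$
\Phi(Y)\le K^4r\kappa+\epsilon_1r\Delta\le2\epsilon_1r\Delta.
$$

There are at most $(eN/r)^r$ sets of size $r$, and $\ell\ge2r\log(eN/r)+L$. The union bound over all $B$ therefore costs at most $e^{-L}\sum_{r\ge1}e^{-r}\le e^{-L}$. Since $r\le4\|b_B\|^2$, outside this event every $B$ with $|B|\le\alpha N$ satisfies

$$
\sum_{j:\,|Y_j|\le U}Y_j^2\le2\Phi(Y)\le\frac\omega4\Delta\|b_B\|^2.\tag{18}
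$$

**• Step 2: Signs and overlaps.** We have $\mathbb E\zeta_+=\mathbb E\zeta_-=\mathbb E|\zeta|/2\ge1/(2K)$. Thus $\mathbb E\zeta_\pm^2\ge2\omega$. These two second moments sum to $1$, so each is at most $1-2\omega$. By Bernstein's inequality, except with probability $e^{-L}$,

$$
\sum_h\big(\operatorname{sign}(b_h)A_{hj}\big)_\pm^2\le(1-\omega)\Delta\qquad\text{for all }j\text{ and both signs}.\tag{19}
$$

Next we prove a standard expansion estimate. Fix $J\subseteq[\nu]$ of size $s\ge1$ with $sp\le\epsilon_3$, and let $X_h=|T_h\cap J|$. We have $2^{(X_h-1)_+}\le2^{X_h}-X_h$ and $\mathbb E\binom{X_h}l\le(sp)^l/l!$. Therefore

$$
\mathbb E\,2^{(X_h-1)_+}\le1+\sum_{l\ge2}\frac{(sp)^l}{l!}\le1+(sp)^2.
$$

Markov's inequality gives

$$
\mathbb P\Big(\sum_h(X_h-1)_+>3\epsilon_3s\Delta\Big)\le e^{N(sp)^2}2^{-3\epsilon_3s\Delta}\le e^{-\epsilon_3s\Delta}.
$$

There are at most $e^{sL}$ such sets, and $\epsilon_3\Delta\ge3L$. Hence, except with probability $e^{-L}$,

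$$
\sum_h(|T_h\cap J|-1)_+\le3\epsilon_3|J|\Delta\qquad\text{whenever }|J|p\le\epsilon_3.\tag{20}
$$

Finally, Lemma C.2 gives $\|A\|^2\le2\Delta$, except with probability $3e^{-L}$.

**• Step 3: Large coordinates.** Work on all the events above. Let $r=|B|\le\alpha N$ and $J=\{j:|Y_j|>U\}$. Since $\|Y\|^2\le2\Delta K^2r$, we have $|J|\Delta\le C_2r$, and hence $|J|p\le\epsilon_3$.

In the sum defining $Y_j$, discard the terms whose sign is opposite to that of $Y_j$. The Cauchy–Schwarz inequality and (19) give

$$
Y_j^2\le(1-\omega)\Delta\sum_{h\in B:\,j\in T_h}b_h^2.
$$

Sum over $j\in J$, and use (20), (15), and $r\le4\|b_B\|^2$:

$$
\sum_{j\in J}Y_j^2\le(1-\omega)\Delta\big(\|b_B\|^2+3K^2C_2^2\alpha r\big)\le\Big(1-\frac{3\omega}4\Big)\Delta\|b_B\|^2.
$$

Adding (18) proves the lemma. ∎

#### C.4.6 Proof of Lemma C.5

**• Step 1: A single row.** Let $Z=\langle A_1,v\rangle$. We show that every set $P\subset\mathbb R$ of one or two points satisfies

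$$
\mathbb E\operatorname{dist}(Z,P)\ge c_1\,\mathbb E|Z|.\tag{21}
$$

Generate $T_1$ by choosing a uniform set $\Omega$ of size $2\kappa$ and then a uniform $\kappa$-subset of $\Omega$. It suffices to prove (21) conditionally on $\Omega$. The case $v_\Omega=0$ is trivial, so rescale $v$ and $P$ to make $\|v_\Omega\|=1$. Then $\mathbb EZ=0$ and $\mathbb EZ^2=1/2$.

Two distinct elements of $\Omega$ both belong to $T_1$ with probability $\pi=(\kappa-1)/(4\kappa-2)\ge1/6$. Fix $s\in\mathbb R$. Given $T_1$,

$$
Z^2-sZ=\sum_{j\in T_1}\big(v_j^2\zeta_j^2-sv_j\zeta_j\big)+2\sum_{j<l,\ j,l\in T_1}v_jv_l\zeta_j\zeta_l.
$$

The two sums are uncorrelated, and the conditional mean is $\|v_{T_1}\|^2$. By the law of total variance, with indices ranging over $\Omega$,

$$
\begin{aligned}
\operatorname{Var}(Z^2-sZ)&\ge\operatorname{Var}\|v_{T_1}\|^2+2\pi\sum_{j\ne l}v_j^2v_l^2\\
&=\frac14\sum_jv_j^4+\Big(3\pi-\frac14\Big)\sum_{j\ne l}v_j^2v_l^2\ \ge\ \frac14.
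\end{aligned}
$$

Choose $s$ so that $1$, $Z$, and $Z^2-sZ-\frac12$ are orthogonal in $L^2$. Let $Z_1,Z_2,Z_3$ be independent copies of $Z$ given $\Omega$, and put $V=\prod_{j<l}(Z_l-Z_j)$. By column operations, $V$ is the determinant with rows $(1,\ Z_j,\ Z_j^2-sZ_j-\frac12)$. Its six terms are orthogonal, so

$$
\mathbb EV^2=6\,\mathbb EZ^2\,\operatorname{Var}(Z^2-sZ)\ge3/4.
$$

Let $g$ and $G$ be the smallest and largest distances between the three copies. Then $V^2\le g^2G^4\le g^{1/2}G^{11/2}$. Hoeffding's inequality, applied given the supports, yields $\mathbb EG^{11}\le C$. The Cauchy–Schwarz inequality now gives

$$
\mathbb Eg\ge(\mathbb EV^2)^2/\mathbb EG^{11}\ge c.
$$

Two of the three copies share a nearest point of $P$, so $g\le\sum_j\operatorname{dist}(Z_j,P)$. Thus $\mathbb E\operatorname{dist}(Z,P)\ge c/3$. Since $\mathbb E|Z|\le1$, this proves (21).

**• Step 2: Uniformity.** Let $|a|\le3$ and $p\|v\|^2\le9K^2$. Set

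$$
z_h=(Av)_h,\qquad\phi_h=\operatorname{dist}(ab_h+z_h,\{0,b_h\}),\qquad H=72K^2/\epsilon,
$$

and define $\psi_h=\min\{\phi_h,H\}-c_1\min\{|z_h|,H\}$. Since $\mathbb E\phi_h^2\le\mathbb E(ab_h+z_h)^2\le18K^2$, inequality (21) gives

$$
\mathbb E\psi_h\ge-18K^2/H=-\epsilon/4.
$$

Let $\Xi=\sup_{a,v}\sum_h(\mathbb E\psi_h-\psi_h)$, with the supremum over the range above, and let $\xi_h$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$
\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_h\xi_h\varphi_h(y_h)\Big|\le2\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_h\xi_hy_h\Big|
$$

for bounded $\mathcal Y\subset\mathbb R^N$ and $1$-Lipschitz functions $\varphi_h$ vanishing at zero. The two terms of $\psi_h$ are such functions of $ab_h+z_h$ and $z_h$, respectively. Symmetrization and contraction give

$$
\mathbb E\,\Xi\le C\,\mathbb E\Big|\sum_h\xi_hb_h\Big|+\frac C{\sqrt p}\,\mathbb E\Big\|\sum_h\xi_hA_h\Big\|\le C\sqrt N+C\sqrt{N\kappa/p}\le C\sqrt{N\nu}.
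$$

Changing one row changes $\Xi$ by at most $2H$. By the bounded differences inequality and (13), except with probability $e^{-L}$,

$$
\Xi\le C\sqrt{N\nu}+H\sqrt{2NL}\le\epsilon N/2.
$$

By Lemma C.2, we also have $\|A\|^2\le2\Delta$, except with probability $3e^{-L}$. On this event,

$$
\sum_h\min\{|z_h|,H\}\ge\|Av\|_1-\frac{\|Av\|^2}H\ge\|Av\|_1-\frac{\epsilon N}4.
$$

Combining these bounds, and using $c_1\le1$, we obtain

$$
\sum_h\phi_h\ge\sum_h\psi_h+c_1\sum_h\min\{|z_h|,H\}\ge c_1\|Av\|_1-\epsilon N.\qquad∎
$$
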